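# The Universal Synchrony Peak of Threshold Neurons Survives the Reset at Low Firing Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the central peak of the spike correlations of $N$ neurons that share a fraction $r$ of a smooth stationary Gaussian input and have equal or nearly equal thresholds. For threshold neurons, one explicit function describes the peak when $r\to1$ or the firing rate tends to zero. We prove that the same function gives the binned peak of leaky integrate-and-fire neurons in the limit of low firing rate, uniformly in $0\le r<1$. This extension covers a class of spike response models. It assumes input correlations that decay at least as a power, and a spectrum bounded below near zero frequency. The rate independent peak known for threshold pairs is a limiting case, which extends to a multivariate Student law.

---

Cortical neurons that receive nearly the same input fire at nearly the same times [1]. Which features of this synchrony are independent of the neuron model? Tchumatchenko et al. [2] identified spikes with threshold crossings of a Gaussian potential. For a pair they found the peak height at every input correlation $r$, and the first three terms of a rate independent peak shape for $r\approx1$. An integral formula [3] and a series [4] for all lags followed. These results concern neurons without reset. Integrate-and-fire (IF) pairs have been treated by linear response and adiabatic approximations [5], and for white noise by eigenfunction expansions evaluated numerically [6]. Level crossing theory has been applied to IF neurons as an approximation [7], and simulations show that a reset can change the correlation function completely [3].

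Here we prove that the threshold model gives the exact leading form of the IF peak at low rates, however close $r$ is to one. Sparse firing alone does not explain this. As $r\to1$, the private noise becomes smaller than the trace of the previous spike, and a grazing input can make one neuron fire while its partner does not. Under the assumptions stated below we obtain: 1) one peak function for any fixed number of neurons, 2) its validity for IF neurons at low rates, uniformly in $r$, 3) the complete crossover away from rate independence, 4) the asymmetric peak for slightly different thresholds. The main new result is 2).

***Framework–*** Let $n_c,n_1,\dots,n_N$ be independent, centered, stationary Gaussian processes with $C^1$ paths and common covariance $c(t)$. We choose units with $c(0)=-c''(0)=1$. The free potentials are
$$U_j=\sqrt r\,n_c+\varepsilon\,n_j,\qquad \varepsilon=\sqrt{1-r},\quad 0\le r<1 .$$
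A *threshold neuron* fires at the upcrossings of a level $u_j$ by $U_j$. An *IF neuron* has the potential
$$V_j(t)=U_j(t)-\sum_{t_k^j<t}\eta(t-t_k^j).$$
This potential never exceeds $u_j$, and the spikes $t_k^j$, a locally finite set, are the times at which it equals $u_j$. We take $\eta=\Delta\eta_0$ with a fixed $C^1$ shape satisfying
$$\eta_0(0)=1,\qquad\eta_0(\infty)=0,\qquad 0\le-\eta_0'(t)\le Ce^{-t/\tau_M}.$$
For $\eta_0=e^{-t/\tau_M}$ this is the leaky IF neuron with current $U_j+\tau_M\dot U_j$ and reset to $u_j-\Delta$. Other shapes give spike response models, including adaptive thresholds [8].

For IF neurons we assume:

**(A)** $|c(t)|\le C|t|^{-\gamma}$ for some $\gamma\in(0,1)$, and near $\omega=0$ the spectral measure $\mu$ of $c$ dominates a positive multiple of $d\omega$.

This holds for $c=1/\cosh t$, the choice of [2], and for Ornstein–Uhlenbeck currents.

***Spike correlations–*** Let $\rho(t_1,\dots,t_N)=\langle\prod_js_j(t_j)\rangle$, where $s_j=\sum_k\delta(t-t_k^j)$. For a pair with rates $\nu_1,\nu_2$, put $\nu_{cond}(\tau)=\rho(0,\tau)/\sqrt{\nu_1\nu_2}$. For a reference level $u\ge0$ define
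$$w=\frac1{u+1/\varepsilon},\qquad a=uw,\qquad b=\frac w\varepsilon=1-a,\qquad m=1+(N-1)r .$$
The scale $w$ is the width of the peak. The thresholds are $u_j=u+wd_j$.

Let $\Sigma$ be the covariance matrix of $(U_j(0))_j$, let $p$ be its density, and put $p_0=p(u,\dots,u)$. With $\xi\sim\mathcal N(0,\Sigma)$ and $y_j=d_j-\xi_jx_j+ax_j^2/2$, define
$$F(x)=\Big\langle\prod_j(\xi_j-ax_j)_+\,\exp\Big[-\frac am\sum_jy_j-\frac{b^2}2\sum_j(y_j-\bar y)^2\Big]\Big\rangle, \tag{1}$$
where $\bar y$ is the mean of the $y_j$. This function contains neither $c$ nor $\eta$. Below, $x=(0,x_2,\dots,x_N)$.

**Theorem.** *Fix $N\ge1$, $B\ge1$ and $c$, and let $|d_j|\le B$.*

*(i) For threshold neurons, $\rho(wx)/[p_0F(x)]\to1$ as $w\to0$, uniformly in $u$, $r$, $d$ and bounded $x$.*

*(ii) For IF neurons, fix $\eta_0$, assume (A), and let $1/B\le\Delta\le Bu$. For large $u$ each neuron almost surely has exactly one spike train on $\mathbb R$, and the trains are jointly stationary. For every continuous $f$ with compact support,*
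$$\int\Big[\frac{\rho(wx)}{p_0}-F(x)\Big]f(x)\,dx_2\cdots dx_N\to0\qquad(u\to\infty),$$
*uniformly in $r\in[0,1)$, $d$ and $\Delta$. Here $\rho$ is read as a measure.*

Since the limit has a density, (ii) also holds for bins of width proportional to $w$. Constants $C$ below may depend on $N,B,c,\eta_0$ and on $f$ or the bound on $x$. They never depend on $u,r,d,\Delta$.

*Proof of (i).* Write $U_j(t)=c(t)U_j(0)+R_j(t)$. The residuals $R_j$ are independent of $U(0)$, with $R_j(0)=0$ and $\dot R_j(0)=\dot U_j(0)=:\xi_j$. They are combinations of the residuals of $n_c,n_1,\dots,n_N$. Let $K$ be one plus the sum of the maximal absolute slopes of these $N+1$ residuals on $[-1,1]$. Then $K$ does not depend on $r$, and it has Gaussian tails by Fernique's theorem [9].

The vector $(U_j(t_j))_j$ is nondegenerate, so the Kac–Rice formula $\rho=\langle\prod_j\delta(U_j(t_j)-u_j)\dot U_j(t_j)_+\rangle$ holds [10]. Integrating over $U(0)$ gives, for $t_j=wx_j$ and small $w$,
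$$\rho=\Big\langle p(q)\prod_j\frac{(c'(t_j)q_j+\dot R_j(t_j))_+}{c(t_j)}\Big\rangle,\qquad q_j=\frac{u_j-R_j(t_j)}{c(t_j)} .$$
Put $q_j=u+wy_j'$. Then $y_j'=y_j+o(1)$ and $|y_j'|\le CK$. The $j$th factor is $(\xi_j-ax_j)_++o(1)$ and is at most $CK$. The matrix $\Sigma$ has eigenvalue $m$ on $(1,\dots,1)$ and $\varepsilon^2$ on the orthogonal complement, so
$$\ln\frac{p(q)}{p_0}=-\frac am\sum_jy_j'-\frac{b^2}2\sum_j(y_j'-\bar y')^2-\frac{Nw^2\bar y'^2}{2m}. \tag{2}$$
The integrand of $\rho/p_0$ is therefore at most $e^{CK}$. Dominated convergence applies along every sequence on which $(a,r,d,x)$ converges. Since $F$ is continuous and positive on the compact closure of the parameter set, (i) follows. ∎

We prove (ii) after listing some consequences. For IF neurons, these hold in the binned sense as $u\to\infty$.

For $N=1$ and $d=0$ we obtain Rice's rate $\nu\sim\tilde\nu e^{-u^2/2}$, where $\tilde\nu=1/2\pi$. For a pair with $d=0$, fixed $r$ and $u\to\infty$, a shift of $\xi$ in Eq. (1) gives, with $x=u\tau$,
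$$\nu_{cond}(\tau)\sim\frac{(\nu/\tilde\nu)^{\frac{1-r}{1+r}}}{\sqrt{1-r^2}}\;e^{-\frac{rx^2}{2(1+r)^2}}\Big\langle\Big(\xi_1+\frac{rx}{1+r}\Big)_+\Big(\xi_2-\frac{rx}{1+r}\Big)_+\Big\rangle .$$
At $x=0$ this is the peak height of [2].

***Strong cross correlations $r\approx1$–*** Let $d=0$ and $r\to1$, so that all $\xi_j$ coincide. Put $\tau^*=\sqrt{2(1-r)}$ and $\hat\tau=\tau/\tau^*$, and suppose that
$$(1-r)\ln(\tilde\nu/\nu)\to\lambda^2<\infty .$$
For a pair, $\tau^*p_0/\nu\to e^{-\lambda^2/2}$. The substitution $\zeta=\xi-\lambda\hat\tau$ in Eq. (1) yields
$$\tau^*\nu_{cond}(\tau)\to\frac{e^{-\lambda^2(1+\hat\tau^2)/2}}{(1+\hat\tau^2)^{3/2}}\,\Psi\big(\lambda|\hat\tau|\sqrt{1+\hat\tau^2}\big),\qquad\Psi(z)=\int_z^\infty(\zeta^2-z^2)\varphi(\zeta)\,d\zeta, \tag{3}$$
where $\varphi$ is the standard normal density.

For $\lambda=0$ the limit is $\frac12(1+\hat\tau^2)^{-3/2}$. This sums the series $\frac12(1-\frac32\hat\tau^2+\frac{15}8\hat\tau^4-\dots)$ of [2], and is a density familiar from Rice's theory of noise [11]. Every $\lambda>0$ gives a curve strictly below it. Rate independence thus requires $(1-r)\ln(\tilde\nu/\nu)\to0$, a scaling of the type introduced by Hüsler and Reiss [12].

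For $\lambda=0$ and any $N$, Eq. (1) is a Gaussian moment. For lags of order $\varepsilon$,
$$\frac{\rho(t)}\nu\sim\frac{\Gamma(\frac{N+1}2)}{\sqrt N\,(\pi\varepsilon^2)^{(N-1)/2}}\Big[1+\frac1{\varepsilon^2}\sum_j(t_j-\bar t)^2\Big]^{-(N+1)/2}.$$
The lags within a volley follow a multivariate Student law with two degrees of freedom.

***Rate asymmetry–*** Let $N=2$, $\lambda=0$ and $u_2-u_1=\kappa\tau^*$ with $\kappa$ fixed. Eq. (1) gives
$$\tau^*\nu_{cond}(\tau)\to\int_0^\infty\sigma^2e^{-\sigma^2/2}\varphi(\sigma\hat\tau-\kappa)\,d\sigma .$$
This is the density of $(Z+\kappa)/\sigma$, where $Z$ is standard normal and $\sigma$ is an independent Rayleigh variable. Under this law neuron 1 leads with probability $P(Z<\kappa)$. It connects the symmetric peak with the one-sided peak found in [3] for identical inputs.

***Memory of the reset–*** The key to (ii) is that the traces of old spikes agree between neurons to much better than $\varepsilon$, however small $\varepsilon$ is.

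**Proposition.** *Under the assumptions of (ii), for large $u$ each neuron almost surely has a unique spike train. There is an event $E$ with $P(E)\le Ce^{-\gamma u^3/2}$ outside which the following holds. If no neuron fires in $[-u^4,-1]$, then $H_j(t)=\sum_{t^j_k<-1}\eta(t-t_k^j)$ satisfies*
$$H_j+|\dot H_j|\le e^{-u^3},\qquad|H_j-H_1|\le2\varepsilon e^{-u^3}\qquad(t\ge-1). \tag{4}$$

The proof uses the monotonicity of IF dynamics, known from firing maps and from work on spike reliability [13]. We combine it with sandwiching from the past, as in [14], and with averaging over a shift, as in Wegner's estimate [15].

*Proof.* It suffices to treat one $j$. Put $U=U_1$, $\theta=u_1$ and $\tilde U=U_j-u_j+u_1$, so that both neurons have threshold $\theta$. We use the scales $T_i=2^i\lceil e^{u^3}\rceil$, $i\ge0$, and take $u$ large throughout.

*Step 1: responses.* A *response* to a continuous function $W$, on $\mathbb R$ or on $(s,\infty)$, is a locally finite set $\{t_k\}$ with
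$$W(t)-\sum_{t_k<t}\eta(t-t_k)\le\theta,$$
and equality at each $t_k$. It is *eager* if equality holds nowhere else. If $W(s)<\theta$, successive hitting times define the eager response on $(s,\infty)$. We write $S$ for the counting function of a response. After a time $s$, a response to $W$ is a response on $(s,\infty)$ to $W$ minus the trace $\sum_{t_k\le s}\eta(t-t_k)$. Three facts will be used.

(a) *Order.* If $W<W'$ on $(s,t]$, responses on $(s,\infty)$ satisfy $S\le S'$ on $(s,t]$. Indeed, suppose $t_k'\le t_k$ for $k<n$, but the second response has no $n$th spike by time $t_n\le t$. Since $\eta$ is nonincreasing, its potential at $t_n$ exceeds $\theta$, a contradiction.

(b) *Counting.* Fix $t_0>0$ with $\eta_0(t_0)\ge\frac12$. If $n$ spikes lie in an interval of length $t_0$, then $W\ge\theta+(n-1)\Delta/2$ at the last of them.

(c) *Fading.* Let $T\ge T_0$, $\ell(T)=15\tau_M\ln T$ and $s\in[-2T,0]$. Suppose $|W(t)|\le2(T+|t|)$ for $t\le0$. By (b), the spikes before $s-\ell(T)$ contribute at most $CuT^{-14}\le T^{-13}$ to $\sum_k(\eta+|\eta'|)(t-t_k)$ for $t\ge s$. Also, $|\eta'|\le T^{-13}$ beyond $\ell(T)$.

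*Step 2: averaging over a slow shift.* Convolve $(1+|t|)^{-7}$ with a nonzero, nonnegative Schwartz function whose Fourier transform has compact support. A multiple $\chi$ of the result satisfies
$$C^{-1}\le(1+|t|)^7\chi(t)\le C,\qquad\chi\ge1\text{ on }[-2,0].$$
Put $h_T(t)=\chi(t/T)$. By (A), $h_T=\int e^{i\omega t}\phi\,d\mu$ for some $\phi$ with $\int|\phi|^2d\mu\le CT$. By the Cameron–Martin theorem [9], the laws of $U$ and $U+\alpha h_T$ are equivalent, and their total variation distance is at most $C|\alpha|\sqrt T$.

Let $g\ge0$ be a measurable functional and $0<\delta\le\alpha_0$. Suppose that on an event $\Omega$ there is a nondecreasing function $Y$ on $[-2\alpha_0,2\alpha_0]$, with total increase at most $\Lambda$, such that
$$g(U+\alpha h_T)\le Y(\alpha+\delta)-Y(\alpha-\delta)\quad\text{for almost every }|\alpha|\le\alpha_0 .$$
The right side has average at most $\Lambda\delta/\alpha_0$. Choosing $\alpha$ uniformly and using Markov's inequality gives
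$$P(g(U)>\beta)\le P(\Omega^c)+C\alpha_0\sqrt T+\frac{\Lambda\delta}{\alpha_0\beta}. \tag{5}$$

*Step 3: good scales.* For $T=T_i$, let $G_i$ be the event that the following three conditions hold.

- (G1) $|U(t)|+|\tilde U(t)-U(t)|/\varepsilon\le T+|t|$ for all $t\le0$.
- (G2) All free potentials have modulus at most $u/2$ on some interval $Q_i\subset[-2T,-T]$ with integer ends and length at least $\ell(2T)$. We call its right end $s_i$.
- (G3) For every integer $s\in[-2T,-T]$ with $U(s)\le u/2$, the eager responses on $(s,\infty)$ to $U\pm T^{-7}h_T$ satisfy $\int_s^0(S^+-S^-)\,dt\le1/T$.

We claim that $P(G_i^c)\le CT^{-\gamma/2}$.

Since $w\le\varepsilon$, we have $|\tilde U-U|/\varepsilon\le|n_j-n_1|+2B$. Gaussian tails on unit intervals show that (G1) fails with probability at most $C/T$.

For (G2), take $n=\lfloor T/\ell\rfloor$ consecutive blocks of length $\ell=\lceil\ell(2T)\rceil$ in $[-2T,-T]$. Let $M_k$ be the largest modulus of the free potentials on block $k$, and put $f_k=\min\{1,(u/2-M_k)_+\}$. Symmetric convex events are positively correlated under a centered Gaussian law [16]. Hence, for large $u$,
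$$\langle f_k\rangle\ge P\big(\max\nolimits_{[0,1]}|U|\le u/2-1\big)^{N\ell}\ge T^{-\gamma/8}.$$
Two functions of jointly Gaussian families, each 1-Lipschitz in the supremum norm, have covariance at most the largest absolute cross-covariance of the families. This follows from the Gaussian interpolation formula [17], applied on finite grids. Thus $\mathrm{Cov}(f_k,f_l)\le C(1+|k-l|)^{-\gamma}$. By Chebyshev's inequality, all $f_k$ vanish with probability at most $Cn^{-\gamma}T^{\gamma/4}\le CT^{-\gamma/2}$.

For (G3), let $g$ be the largest of the integrals in question, or zero if there is none. Let $Y(\alpha)$ be the sum of $\int_s^0S\,dt$ over the integers $s\in[-2T,-T]$ with $U(s)\le u/2+1$, where $S$ is the eager response on $(s,\infty)$ to $U+\alpha h_T$. Take $\alpha_0=\beta=1/T$ and $\delta=T^{-7}$. By (a), $Y$ is nondecreasing. On (G1), fact (b) gives $0\le Y\le CT^4$. Eq. (5) bounds the failure probability by $CT^{-1/2}$, which proves the claim.

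Now assume $G_i$, and let $|W-U|\le1$ everywhere. Every response to $W$ on $\mathbb R$ is silent on $Q_i$, so its trace from before $s_i$ is at most $T_i^{-13}$. By (a), counting from $s_i$,
$$|W-U|\le\tfrac12T_i^{-7}\text{ on }[s_i,t]\quad\Longrightarrow\quad S^-\le S\le S^+\text{ on }[s_i,t]\qquad(t\le0). \tag{6}$$
If $G_{i-1}$ also holds, $S^+-S^-$ is a constant integer on $Q_{i-1}$, and it vanishes there by (G3). So all $W$ that satisfy the premise of Eq. (6) up to $s_{i-1}$ produce the same number of spikes in the *segment* $(s_i,s_{i-1}]$.

*Step 4: existence and uniqueness.* By Borel–Cantelli, $G_i$ almost surely holds for all large $i$. For $|W-U|\le1$, consider the eager responses to $W$ on $(s_i,\infty)$. By (b), their counts on bounded intervals are uniformly bounded, and the traces of remote spikes are uniformly small. Their spikes cannot merge, because each spike lowers the potential by $\Delta$. A subsequence therefore converges to a response on $\mathbb R$.

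By Eq. (6) and (G3), two responses to $U$, counted from $s_i$, differ by at most $1/T_i$ in $L^1(s_i,0)$. Letting $i\to\infty$ shows that they agree on $(-\infty,0)$. Stationarity of $U$ extends this to $\mathbb R$.

The unique response is eager, since firing at any other contact with $\theta$ would produce a second response. It is measurable as a limit of the eager responses above, and it commutes with time shifts. Hence the trains are jointly stationary.

*Step 5: a bound proportional to $\varepsilon$.* Fix $i$ such that $T=T_i$ satisfies $\varepsilon<T^{-12}$. Put $\alpha_0=T^{-8}$, and work on $\Omega=\bigcap_{l\ge i}G_l$. For $|\alpha|\le2\alpha_0$, let $S_\alpha$ count a response on $\mathbb R$ to $U+\alpha h_T$, normalized by $S_\alpha(s_i)=0$.

The upper bound on $\chi$ gives $|\alpha h_T|\le T_l^{-7}/2$ on each segment $l>i$. It also gives $|\alpha h_T|\le T_{i+1}^{-7}/2$ on $[s_{i+1},0]$. By Eq. (6), all these responses have equal counts in each segment $l>i$, and
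$$Y(\alpha)=\int_{s_{i+1}}^0S_\alpha\,dt$$
varies by at most one.

If $\alpha<\alpha'$, the lower bound on $\chi$ gives $(\alpha'-\alpha)h_T>T_l^{-13}$ on $[s_l,0]$ for all large $l$. This exceeds the traces from before $s_l$, so (a) orders the counts from $s_l$. The counts on $(s_l,s_i]$ are equal. Hence
$$S_\alpha\le S_{\alpha'}\quad\text{on }(-\infty,0]. \tag{7}$$

Take $\delta=\varepsilon T^2\le\alpha_0$ and
$$g(U)=\min_{n\in\mathbb Z}\int_{-2T}^0|S_\delta-S_{-\delta}-n|\,dt .$$
The minimum removes the dependence on the normalization, so $g$ depends on $U$ alone. By Step 4, equivalence of laws and Fubini's theorem, the responses to $U+\alpha h_T$ are almost surely unique for almost every $\alpha$. Eq. (5) therefore applies with $\Lambda=1$ and $\beta=\varepsilon T^{11}<1$. It gives $P(g>\beta)\le CT^{-\gamma/2}$.

On $\Omega\cap\{g\le\beta\}$ the minimizing $n$ is zero, because $S_\delta-S_{-\delta}=0$ on $Q_i$. Thus
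$$\int_{s_i}^0(S_\delta-S_{-\delta})\,dt\le\varepsilon T^{11}. \tag{8}$$
Let $E$ be the union of all $G_i^c$ and all these events $\{g>\beta\}$. Summing over $i$ gives $P(E)\le Ce^{-\gamma u^3/2}$.

*Step 6: induction towards the present.* Work outside $E$. Put $Q_{-1}=[-u^4,-1]$ and $s_{-1}=-1$, and assume that neither neuron fires in $Q_{-1}$. Let $e_i$ be the largest absolute difference, over $t\ge s_{i-1}$, between the traces that the two neurons' spikes in segment $i$ leave at time $t$. We show that $e_i\le\varepsilon/T_i$ for all $i\ge0$.

These spikes precede $Q_{i-1}$, whose length is at least $\ell(T_i)$. So (c) gives $e_i\le T_i^{-13}$, which suffices when $\varepsilon\ge T_i^{-12}$.

The finitely many remaining $i$ are treated in decreasing order, with $T=T_i$. By the induction hypothesis, the two neurons' traces from before $s_i$ differ by at most $\sum_{l>i}\varepsilon/T_l\le\varepsilon$. Integration by parts writes the trace of $S_\alpha$ from before $s_i$ as
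$$\int_{-\infty}^{s_i}\eta'(t-t')S_\alpha(t')\,dt' .$$
By Eq. (7), this trace is nonincreasing in $\alpha$. On $[s_i,0]$ we have $|\tilde U-U|+\varepsilon\le4\varepsilon T<\delta h_T$. Fact (a) now places the count $\tilde S$ of neuron $j$ from $s_i$ between $S_{-\delta}$ and $S_\delta$. The count $S_0$ of neuron 1 lies there too. By Eq. (8),
$$\int_{s_i}^0|\tilde S-S_0|\,dt\le\varepsilon T^{11}<1 .$$
The integer $\tilde S-S_0$ is constant on $Q_{i-1}$, so it vanishes there. Integrating by parts between $s_i$ and the left end of $Q_{i-1}$, and using (c), gives $e_i\le\varepsilon T^{11}T^{-13}\le\varepsilon/T$.

Summing over $i$ proves the second bound in Eq. (4). The first is (c) with $T=T_0$. ∎

***Correlations with reset–*** We now prove (ii). We condition on the potentials at one time and use the parabolic form of high excursions, following Kac, Slepian and Pickands [18].

It suffices to consider a sequence $u\to\infty$ along which $(a,r,d)$ converges. Put $v=1/u$, so that $w=av$. Define
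$$X=\sum\mathbf 1_{\{0<t_1\le v\}}\,f\Big(\frac{t_2-t_1}w,\dots,\frac{t_N-t_1}w\Big),$$
where the sum runs over tuples consisting of one spike of each neuron. With $\pi_0=vw^{N-1}p_0$, stationarity gives $\langle X\rangle/\pi_0=\int f(x)\rho(wx)\,dx/p_0$.

Let $X^0$ be the same sum for the upcrossings of the sinusoids
$$U_j^0(t)=U_j(0)\cos t+\xi_j\sin t .$$
These are threshold neurons with $c=\cos$, so (i) applies to them. It remains to prove $\langle|X-X^0|\rangle=o(\pi_0)$.

*Domination.* All counted spikes lie in $J=[-Lv,Lv]$ for a fixed $L$. Write
$$U_j(0)=u+vy+wz_j,\qquad z_1=0 .$$
The pair $(y,z)$ is independent of the underlying residuals. As in Eq. (2), its density is at most
$$\pi_0\exp\Big[-\frac1m\sum_j(y+az_j)-\frac{b^2}2\sum_j(z_j-\bar z)^2\Big].$$

If $X$ or $X^0$ is nonzero, then every $U_j$, or every $U_j^0$, reaches $u_j$ in $J$. On $J$ both $c$ and $\cos$ lie in $[\frac12,1]$, and the residuals are at most $KLv$. This forces $U_j(0)\ge u_j-2KLv$, so $y+az_j\ge-CK$ for all $j$. On this set,
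$$\sum_j(y+az_j)\ge\sum_j|y+az_j|-CK .$$
Since $z_1=0$, $1\le m\le N$ and $a+b=1$, the density there is at most
$$\pi_0\,e^{CK-(|y|+|z|)/C}. \tag{9}$$
Fact (b) gives
$$|X|+|X^0|\le C(K+|y|+|z|)^N. \tag{10}$$

Consequently $\langle(X-X^0)^2\rangle\le C\pi_0$. We have $p_0=(2\pi)^{-N/2}m^{-1/2}\varepsilon^{1-N}e^{-Nu^2/2m}$ and $b\ge1/(1+u)$, so $\pi_0\ge e^{-Nu^2}$ for large $u$. Thus $P(E)=o(\pi_0)$, and by Cauchy–Schwarz the contribution of $E$ is $o(\pi_0)$.

Eqs. (9) and (10) also provide an integrable majorant. It therefore suffices to show that $(X-X^0)\mathbf 1_{E^c}\to0$ for almost every fixed choice of $(y,z)$ and the underlying residuals.

*Pathwise limit.* Both $u[U_j(vs)-u_j]$ and $u[U_j^0(vs)-u_j]$ converge in $C^1$ on bounded intervals to
$$P_j(s)=y+a(z_j-d_j)+\xi_js-s^2/2,$$
where the parameters take their limiting values. For almost every $y$, no $P_j$ has a double zero, and $P_1$ does not vanish at $0$ or $1$.

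We next exclude recent spikes. For $|t|\le t_*$, with $t_*$ small and fixed, $c(t)\le1-t^2/4$. There
$$u[U_j(vs)-u_j]\le C'+K|s|-s^2/8,$$
with $C'$ depending on $(y,z)$. For $|t|\ge t_*$, $c$ is bounded away from one. Indeed $c\to0$ by (A), and $c(t)=1$ for some $t\ne0$ would make $c$ periodic. On $[-u^4,0]$ the residuals are almost surely $O(\sqrt{\ln u})$. Hence there is $L'\ge L$, independent of $u$, such that eventually $U_j<u_j$ on $[-u^4,-L'v]$. No neuron fires there, so Eq. (4) holds outside $E$. We enlarge $L'$ so that $(-L',L')$ contains all zeros of the $P_j$.

Until its first spike after $-1$, neuron $j$ has potential $U_j-H_j$. By Eq. (4), this has the same $C^1$ limit $P_j$. If $P_j$ has no zero, neither model fires in $[-L'v,L'v]$. Otherwise both fire at $v(s_j^*+o(1))$, where $s_j^*$ is the left zero of $P_j$. Neither fires again in this window: for the IF neuron, $U_j-u_j=O(v)<\Delta/2$.

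If $a$ has a positive limit, the lags of the two models differ by $o(v)=o(w)$. Hence $X-X^0\to0$.

If $a\to0$, then $w/\varepsilon\to1$ and $r\to1$, so all $P_j$ coincide. When they have zeros, let $\sigma>0$ be the slope at the left zero. At the spike $t_1=O(v)$,
$$(U_j-U_1)(t_1)=wz_j+o(w).$$
Eq. (4) gives $(H_j-H_1)(t_1)=o(w)$. By the mean value theorem,
$$(t_j-t_1)(\sigma+o(1))=u_j-(U_j-H_j)(t_1)=w\,(d_j-d_1-z_j+o(1)).$$
The sinusoids obey the same relation. The rescaled lags of the two models therefore have the same limits, and again $X-X^0\to0$. This proves (ii). ∎

***Discussion–*** At low firing rates, the synchrony peak computed from level crossings is also the peak of neurons with reset. To leading order it depends neither on the shape of the input correlation nor on the after-potential, and the error is uniform in the common input fraction. In particular, the limits of perfect correlation and low rate may be taken at any relative speed. The parameter $(1-r)\ln(\tilde\nu/\nu)$ then determines the shape through Eq. (3).

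For IF neurons the theorem concerns binned correlations. It gives no rate of convergence and does not assert exact universality at a fixed positive rate. It requires a common after-potential, thresholds that differ by $O(w)$, and differentiable free potentials, which excludes white noise currents. How the reset deforms the peak at higher rates is left open.
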